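\documentclass[sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{manyfoot}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\smax}{smax}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{thmstylethree}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{How much damping does Newton's method need for strongly self-concordant minimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{On a strongly self-concordant function with constant $M$, Newton's method converges globally with the step size $1/(1+M\lambda)$, where $\lambda$ is the Newton decrement. Longer steps, of order $(M\lambda)^{-1/2}$, are also known to work. We find the largest admissible constant in such steps. For the step sizes $1/(1+\sqrt{M\lambda/c_k})$, with $(c_k)$ positive and periodic, the method converges globally on all such functions of $n\geq3$ variables if and only if $\max_k c_k\leq 6$. For $n=1$ the threshold is $8$, and the case $n=2$ is left open. Since $6$ is the largest constant that guarantees descent, for $n\geq3$ one longer step per period can create an attracting cycle, however small the other $c_k$ are. For $n\geq3$ we also construct divergence to infinity whenever $(c_k)$ is bounded above and away from zero and reaches a fixed $c>6$ at bounded intervals. All our examples are strongly convex with Lipschitz Hessian.}

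\maketitle

\section{Introduction}

Far from a minimizer, a Newton step has to be shortened. The damped method is
\begin{equation}\label{eq:newton}
x_{k+1}=x_k-t_k\nabla^2f(x_k)^{-1}\nabla f(x_k),\qquad t_k=\frac1{1+\alpha_k},\quad \alpha_k\geq0,
\end{equation}
and for self-concordant functions a safe damping parameter $\alpha_k$ can be read off the Newton decrement $\lambda(x_k)$ \cite{NN}. Rodomanov and Nesterov \cite{RN} introduced the subclass of strongly self-concordant functions, which contains all strongly convex functions with Lipschitz Hessian. Tsipinakis and Parpas \cite{TP} analyzed \eqref{eq:newton} on this subclass. With $M$ the constant of the class, they take $\alpha_k=M\lambda(x_k)$ in a first phase and show that the damping can be dropped once $M\lambda(x_k)\leq1.31$.

Less damping is known to suffice. Hanzely et al.\ \cite{AICN} proved global convergence, on a larger class, for a step size that behaves like $\sqrt{c/(M\lambda)}$ with $c\leq2$ when $\lambda$ is large. Other powers of the decrement are studied in \cite{HAT} under H\"older conditions, exact line search in \cite{SS}, and path-following in \cite{DN}. For general self-concordant functions, Hildebrand \cite{Hil} determined the step size that is optimal for a single iteration.

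An analysis of single iterations need not reveal the true limit of a method. For gradient descent, periodic schedules that contain steps too long to guarantee descent still converge, and do so faster than constant steps \cite{Gri,AP}. Such results are among the stated motivations for the search for better Newton schedules in \cite{HAT}. On the negative side, Newton's method with line search can fail \cite{Mas,JT}, but on functions outside the class considered here. We borrow from \cite{Mas} the plan of prescribing an orbit first and the objective afterwards. The use of cycles to delimit the admissible parameters of a method follows work on the heavy-ball method \cite{GTD}.

In this paper we determine how far the damping can be reduced. Let $\alpha_k=\sqrt{M\lambda(x_k)/c_k}$ with a positive periodic sequence $(c_k)$. We prove that the method converges globally on the whole class if and only if
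\begin{equation*}
\max_k c_k\leq8\quad\text{when }n=1,\qquad\qquad \max_k c_k\leq6\quad\text{when }n\geq3.
\end{equation*}
The sufficiency of $6$ follows from a known descent inequality. Our main contribution is its necessity, which holds on an open set of starting points and is new, to our knowledge, even for constant $c_k$. In the example, one long step raises the objective, and many short steps return to its starting point at an arbitrarily small relative cost. Short steps therefore cannot compensate for a long one, as they do for gradient descent. For $n\geq3$ the construction also gives divergence for non-periodic sequences that are bounded above and away from zero and reach a fixed $c>6$ at bounded intervals. For $n=2$ we only know that the threshold lies in $[6,8]$.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors. If $f\in C^2(\R^n)$ has positive definite Hessians, its local norm, Newton direction and Newton decrement are
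\begin{equation*}
\|h\|_x=\left(h^T\nabla^2f(x)h\right)^{1/2},\qquad d(x)=-\nabla^2f(x)^{-1}\nabla f(x),\qquad \lambda(x)=\|d(x)\|_x .
\end{equation*}

\begin{definition}[\cite{RN}]
Such a function is strongly self-concordant with constant $M>0$ if
\begin{equation*}
\nabla^2f(y)-\nabla^2f(x)\preceq M\|y-x\|_z\,\nabla^2f(w)\qquad\text{for all }x,y,z,w\in\R^n .
\end{equation*}
We denote by $\cS_n(M)$ the set of these functions that have a minimizer $x^*$.
\end{definition}

The minimizer is then unique and the sublevel sets are compact. A $\mu$-strongly convex function with $L$-Lipschitz Hessian belongs to $\cS_n(M)$ if $L\leq M\mu^{3/2}$ \cite{RN}. We denote the set of these functions by $\cS_n^0(M)$. Replacing $f$ by $M^2f$ turns the constant into $1$, preserves $d$, and multiplies $\lambda$ by $M$. \emph{We therefore take $M=1$ in all proofs.}

\begin{lemma}[\cite{RN}; see also {\cite[Lemma 2.1]{TP}}]\label{lem:RN}
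Let $f\in\cS_n(M)$ and $r=\|y-x\|_x$. Then $\nabla^2f(y)\preceq(1+Mr)\nabla^2f(x)$ and
\begin{equation*}
\frac{\nabla^2f(x)}{1+Mr/2}\preceq\int_0^1\nabla^2f(x+s(y-x))\,ds\preceq\left(1+\frac{Mr}2\right)\nabla^2f(x).
\end{equation*}
\end{lemma}

Integrating the first inequality twice gives the cubic upper model of \cite[Lemma 2]{AICN}. Along the Newton direction, for $t\geq0$, it reads
\begin{equation}\label{eq:descent}
f(x+td(x))\leq f(x)-t\lambda(x)^2\left(1-\frac t2-\frac{t^2M\lambda(x)}6\right).
\end{equation}
We shall consider step sizes $t_k=\tau_k(M\lambda(x_k))$ of the following kind.

\begin{definition}
A square-root rule with constant $c>0$ is a continuous function $\tau:[0,\infty)\to(0,1]$, of class $C^1$ on $(0,\infty)$, such that
\begin{equation*}
\lambda\tau(\lambda)^2\to c\quad\text{and}\quad \lambda\tau'(\lambda)/\tau(\lambda)\to-\tfrac12\qquad\text{as }\lambda\to\infty .
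\end{equation*}
\end{definition}

The two main examples are
\begin{equation}\label{eq:rules}
\tau(\lambda)=\frac1{1+\sqrt{\lambda/c}}\qquad\text{and}\qquad\tau(\lambda)=\frac2{1+\sqrt{1+4\lambda/c}} .
\end{equation}
The first corresponds to $\alpha_k=\sqrt{M\lambda(x_k)/c}$. The second is the step size of \cite{AICN} with the parameter $L_{\rm est}=2M/c$.

\section{Damping thresholds for strongly self-concordant functions}

We first prove convergence up to the thresholds and then construct the examples beyond them. Throughout, $\bar c=8$ if $n=1$ and $\bar c=6$ if $n\geq2$.

\begin{theorem}\label{thm:conv}
Let $f\in\cS_n(M)$, let $(x_k)$ be generated by \eqref{eq:newton}, and put
\begin{equation*}
q_k=\frac{t_k}2+\frac{t_k^2M\lambda(x_k)}{\bar c}.
\end{equation*}
If $q_k\leq1$ for all $k$, then $(x_k)$ is bounded. If $\sup_kq_k<1$ and $\inf_kt_k>0$, then $x_k\to x^*$.
\end{theorem}

\begin{proof}
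Let $n\geq2$. By \eqref{eq:descent}, the iterates stay in a compact sublevel set. Under the stronger assumptions, \eqref{eq:descent} also gives $\sum_k\lambda(x_k)^2<\infty$, so every limit point equals $x^*$.

Let $n=1$ and $x_k\neq x^*$. Put $\rho_k=\|x_k-x^*\|_{x_k}$ and $r_k=t_k\lambda(x_k)$. The step points towards $x^*$, so
\begin{equation*}
x_{k+1}-x^*=(1-r_k/\rho_k)(x_k-x^*).
\end{equation*}
Lemma \ref{lem:RN} with $y=x^*$ gives $\rho_k/(1+\rho_k/2)\leq\lambda(x_k)\leq\rho_k+\rho_k^2/2$. Hence
\begin{equation*}
\frac{r_k}2+\frac12\left(\frac{r_k}2\right)^2=q_k\lambda(x_k)\leq\sqrt{q_k}\,\rho_k+\frac12\left(\sqrt{q_k}\,\rho_k\right)^2,
\end{equation*}
and therefore $t_k/(1+\rho_k/2)\leq r_k/\rho_k\leq2\sqrt{q_k}$. Thus $|x_k-x^*|$ does not increase, and $(\rho_k)$ is bounded. Under the stronger assumptions, $\sup_k|1-r_k/\rho_k|<1$.
\end{proof}

We now turn to the examples. The next auxiliary lemma prescribes the Newton steps at widely separated points by means of the symmetric rank-one formula of quasi-Newton methods.

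\begin{lemma}\label{lem:plant}
Given $n$ and $A,\varepsilon>0$, there is $R>0$ with the following property. Let $F:\R^n\to\R$ be $\mu$-strongly convex, $\mu>\varepsilon$, with $L$-Lipschitz Hessian. Let $(x_k)$ be a finite or infinite family of points at mutual distances at least $R$. For each $k$, put $g_k=\nabla F(x_k)$, let $\tau_k$ be a square-root rule, and let $\delta_k$ satisfy $g_k^T\delta_k<0$. Choose $\lambda_k>0$ with $\lambda_k^2\tau_k(\lambda_k)=-g_k^T\delta_k$, and put
\begin{equation*}
t_k=\tau_k(\lambda_k),\qquad v_k=-t_kg_k-\nabla^2F(x_k)\delta_k .
\end{equation*}
Suppose that $0<\|v_k\|^2\leq A\,v_k^T\delta_k$ for all $k$. Then there is $b\in C^\infty(\R^n)$, with $\|\nabla^2b(x_k)\|\leq A$ and $D^3b(x_k)=0$, such that $f=F+b$ is $(\mu-\varepsilon)$-strongly convex, has $(L+\varepsilon)$-Lipschitz Hessian, and satisfies
\begin{equation*}
\lambda(x_k)=\lambda_k,\qquad \tau_k(\lambda(x_k))\,d(x_k)=\delta_k\qquad\text{for all }k.
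\end{equation*}
\end{lemma}

\begin{proof}
The numbers $\lambda_k$ exist by the intermediate value theorem. Fix a smooth $\chi:\R^n\to[0,1]$ that is supported in the open unit ball and equals one near the origin. For $\|a\|^2\leq A$ and $\rho\geq1$, let
\begin{equation*}
E_a(x)=\rho\sqrt{\rho^2+(a^Tx)^2}-\rho^2,\qquad b_a(x)=\chi(x/\rho^2)E_a(x).
\end{equation*}
The function $E_a$ is convex and even, with $\nabla^2E_a(0)=aa^T$. On $\|x\|\leq\rho^2$, its derivatives of orders $0,1,2,3$ are bounded by $C\rho^3,\ C\rho,\ C,\ C/\rho$, respectively. Here $C$ denotes constants depending only on $A$ and $n$. The product rule gives $\nabla^2b_a\succeq-(C/\rho)I$ and $\|D^3b_a\|\leq C/\rho$ everywhere.

Choose $\rho$ with $C/\rho\leq\varepsilon$, and set $R=2\rho^2$, $a_k=v_k/(v_k^T\delta_k)^{1/2}$ and $b(x)=\sum_kb_{a_k}(x-x_k)$. The summands have disjoint supports, so $f$ has the stated constants. Moreover, $\nabla f(x_k)=g_k$ and
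\begin{equation*}
\nabla^2f(x_k)\delta_k=\nabla^2F(x_k)\delta_k+v_k=-t_kg_k .
\end{equation*}
Thus $d(x_k)=\delta_k/t_k$ and $\lambda(x_k)^2=-g_k^T\delta_k/t_k=\lambda_k^2$.
\end{proof}

We shall apply this lemma when $-g_k^T\delta_k=(\kappa_k+o(1))\ell^3$, with $\kappa_k>0$ fixed and $\ell\to\infty$. Let $c_k$ be the constant of $\tau_k$. Then $\lambda_k\to\infty$ and $\sqrt{c_k}\,\lambda_k^{3/2}\sim\kappa_k\ell^3$, so that
\begin{equation}\label{eq:asym}
t_k=O(1/\ell),\qquad -t_k\,g_k^T\delta_k=t_k^2\lambda_k^2=\left((c_k\kappa_k)^{2/3}+o(1)\right)\ell^2 .
\end{equation}
This reduces the construction of a cycle to a question about convex functions.

\begin{definition}
Let $\psi\in C^2(\R^n)$ be convex. Let $z_0,\dots,z_{P-1}$ be distinct points, $P\geq2$, and put $z_P=z_0$,
\begin{equation*}
e_k=z_{k+1}-z_k,\qquad\sigma_k=-\nabla\psi(z_k)^Te_k,\qquad D_k=\psi(z_{k+1})-\psi(z_k)+\sigma_k .
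\end{equation*}
These points form a flat polygon for $\psi$ if $\nabla^2\psi(z_k)e_k=0$ for every $k$.
\end{definition}

By convexity $D_k\geq0$, and since the polygon is closed, $\sum_k\sigma_k=\sum_kD_k$. We say that the method has an \emph{attracting cycle} if it has a non-constant orbit of period $P$, a multiple of the period of the rules, and the composition $\Phi$ of the first $P$ steps satisfies $\|\Phi(x)-x_0\|=o(\|x-x_0\|)$. All orbits starting near $x_0$ then approach the cycle.

\begin{lemma}\label{lem:cycle}
Let $\psi:\R^n\to\R$ be convex with $L$-Lipschitz Hessian, $L<1$. Suppose that $\psi$ has a flat polygon with $P$ vertices and is affine near one of them. Let $(\tau_k)$ be a $P$-periodic sequence of square-root rules whose constants satisfy
\begin{equation}\label{eq:cond}
\|e_k\|^3<c_k\sigma_k,\qquad k=0,\dots,P-1 .
\end{equation}
Then \eqref{eq:newton} with $t_k=\tau_k(M\lambda(x_k))$ has an attracting cycle for some $f\in\cS_n^0(M)$.
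\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ with $L+2\varepsilon\leq(1-2\varepsilon)^{3/2}$. For large $\ell$, let
\begin{equation*}
F(x)=\tfrac12\|x\|^2+\ell^3\psi(x/\ell),\qquad x_k=\ell z_k,\qquad\delta_k=\ell e_k .
\end{equation*}
Then $F$ is $1$-strongly convex with $L$-Lipschitz Hessian, and $g_k=\ell^2\nabla\psi(z_k)+\ell z_k$. Flatness gives $\nabla^2F(x_k)\delta_k=\delta_k$. By \eqref{eq:asym} with $\kappa_k=\sigma_k$,
\begin{equation*}
\|v_k\|=O(\ell),\qquad v_k^T\delta_k=\left((c_k\sigma_k)^{2/3}-\|e_k\|^2+o(1)\right)\ell^2 .
\end{equation*}
In view of \eqref{eq:cond}, Lemma \ref{lem:plant} applies for all large $\ell$, with $A$ independent of $\ell$. It gives a function $f$ on which $(x_k)$ is a periodic orbit.

It remains to make the orbit attracting. Let $\psi$ be affine near $z_j$, and write $g,H,d,\lambda,t$ for the gradient, Hessian, Newton direction, decrement and step size at $x_j$. Near $x_j$ the function $f$ is smooth, with $D^3f(x_j)=0$ and $\|H\|\leq1+A$. Add to $f$ the term $\frac16\chi(x-x_j)\,T[x-x_j]^3$, where $\chi$ is the cutoff used above and $T$ is a symmetric tensor. This changes no gradient or Hessian on the orbit. With $B=T[d,\cdot,\cdot]$, the Jacobian of $x\mapsto x+\tau_j(\lambda(x))d(x)$ at $x_j$ is
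\begin{equation*}
J=(1-t)I-tH^{-1}B+\frac{t\gamma}{\lambda^2}\,d\,(2g-Bd)^T,\qquad\gamma=\frac{\lambda\tau_j'(\lambda)}{2t}=-\frac14+o(1).
\end{equation*}
For $B=\beta_1H+\beta_2\,gg^T/\lambda^2$ this becomes
\begin{equation*}
J=(1-t-t\beta_1)I+t\left(\beta_2+\gamma(2+\beta_1+\beta_2)\right)dg^T/\lambda^2,
\end{equation*}
which vanishes for $\beta_1=(1-t)/t$ and $\beta_2=-\gamma(2+\beta_1)/(1+\gamma)$. Since $gg^T/\lambda^2\preceq H$, this choice has $\|B\|=O(1/t)$.

To realize this $B$, take an orthonormal basis starting with $d/\|d\|$. Set $T_{1im}=B_{im}/\|d\|$, extend by symmetry, and let the entries with no index $1$ vanish. Then $\|T\|=O(1/(t\|d\|))=O(1/\ell)$. For large $\ell$ the added term changes the two constants of $f$ by at most $\varepsilon$, so $f\in\cS_n^0(1)$. The step at $x_j$ now has zero derivative and the other steps are locally Lipschitz. Hence the cycle is attracting.
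\end{proof}

If $L\leq1$, an edge of length one in a flat polygon has $D_k\leq1/6$. Equality requires the curvature to grow at full speed along the edge, which makes it hard to leave the endpoint by flat edges. The core lemma shows that one can nevertheless return at negligible cost. We use a second variable to spread the curvature over a wide cone. Far from the apex, where the curvature is small, we cut it into thin slices that can be crossed one at a time.

\begin{lemma}\label{lem:core}
Let $\varepsilon>0$ and let $p$ be a positive integer. There are a convex $\psi:\R^2\to\R$ with $L$-Lipschitz Hessian, $L<1$, and an integer $P_0\geq p$ with the following properties. For each $P\in\{P_0,\dots,P_0+p-1\}$, there is a flat polygon with $P$ vertices such that $\psi$ is affine near one vertex and
\begin{equation*}
z_0=(0,0),\qquad z_1=(1,0),\qquad D_0\geq\frac16-\varepsilon,\qquad\sum_{k=1}^{P-1}\|e_k\|^3\leq\varepsilon .
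\end{equation*}
Moreover, outside some ball, $\psi(z)=B_1\|z\|-B_2$ with constants $B_1,B_2$.
\end{lemma}

\begin{proof}
Here $C$ denotes absolute constants. The functions we construct are $C^2$ with locally Lipschitz Hessians, and bounds on third derivatives are meant almost everywhere. Fix a smooth convex $\theta:\R\to\R$ with $\theta(r)=\max\{r,0\}$ for $|r|\geq1$, and let
\begin{equation*}
\smax_\beta(r,r')=r+\beta\,\theta\big((r'-r)/\beta\big).
\end{equation*}
This function is convex, is nondecreasing in each argument, and equals $\max\{r,r'\}$ when $|r-r'|\geq\beta$. Take a small $\eta\in(0,1/2)$ and an integer $m\geq1/\eta$, and put
\begin{equation*}
S=m^4,\qquad N=m^7,\qquad a=S/N=m^{-3},\qquad\beta=S/N^2=m^{-10}.
\end{equation*}

\emph{Step 1: two profiles.} Let $\phi$ vanish on $(-\infty,0]$ and satisfy $\phi''(r)=\max\{1-|r-1|,0\}$. Then $\phi(r)=r^3/6$ on $[0,1]$ and $\phi(r)=r-1$ for $r\geq2$. With $\nu=2\pi N$, put
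\begin{equation*}
\xi(r)=\frac{\phi''(r)(1+\cos\nu r)}{\nu^2}-\frac{2\phi'''(r)\sin\nu r}{\nu^3}.
\end{equation*}
Since $\phi'''$ is constant between consecutive integers, differentiation shows that $\xi\in C^2$ and $\xi''(r)=-\phi''(r)\cos\nu r$. The function $\xi$ is supported in $[0,2]$, with $|\xi|\leq N^{-2}$ and $|\xi^{(j)}|\leq CN^{j-2}$ for $j\leq3$. The second profile $\tilde\phi=\phi+\xi$ is convex, and
\begin{equation}\label{eq:slices}
\tilde\phi''(i/N)=0\qquad\text{for every integer }i.
\end{equation}

\emph{Step 2: two cones.} On the half-plane $s>0$, let
\begin{equation*}
Q(u,s)=s\phi(u/s)+s,\qquad\tilde Q(u,s)=s\tilde\phi(u/s)+s+3(s-S)/N .
\end{equation*}
With $r=u/s$ we have
\begin{equation}\label{eq:cone}
\nabla^2Q(u,s)=\frac{\phi''(r)}s\begin{pmatrix}1&-r\\-r&r^2\end{pmatrix},
\end{equation}
and the same formula holds for $\tilde Q$ and $\tilde\phi$. Both $\phi-r\phi'$ and $\tilde\phi-r\tilde\phi'$ decrease from $0$ to $-1$. Hence $Q$ and $\tilde Q$ are convex and nondecreasing in $s$, and so is
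\begin{equation*}
\Psi=\smax_\beta(Q,\tilde Q).
\end{equation*}
The difference $W=\tilde Q-Q=s\xi(u/s)+3(s-S)/N$ satisfies $W\leq\beta-3\beta$ for $s\leq S-a$, and $W\geq-\beta+2(s-S)/N\geq\beta$ for $s\geq S+a$. Therefore
\begin{equation}\label{eq:regions}
\Psi=Q\quad\text{for }s\leq S-a,\qquad\Psi=\tilde Q\quad\text{for }s\geq S+a .
\end{equation}
For $s\geq S-a$ and $j=1,2,3$, we have $\|D^jW\|\leq CN^{j-2}S^{1-j}=C\beta a^{-j}$. Applying the chain rule to $\Psi-Q=\beta\theta(W/\beta)$ gives, on the whole half-plane,
\begin{equation*}
\|D^j(\Psi-Q)\|\leq C\beta a^{-j}\leq C/m\leq C\eta,\qquad j=1,2,3 .
\end{equation*}
Also $\|D^jQ\|\leq Cs^{1-j}$ for these $j$, and $|Q_{uuu}|\leq s^{-2}$.

\emph{Step 3: stretching.} Put
\begin{equation*}
s(y)=1-\eta+\eta\,\theta(y+1),\qquad\psi_1(u,y)=\Psi(u,s(y))-1 .
\end{equation*}
The function $s(y)$ is convex, is at least $1-\eta$, and equals $1+\eta y$ for $y\geq0$. Its first three derivatives are bounded by $C\eta$. Since $\Psi$ is convex and nondecreasing in $s$, the function $\psi_1$ is convex. Its gradient and Hessian are bounded. Its third derivative in $u$ is at most $(1-\eta)^{-2}+C\eta$ in absolute value, and its other third partial derivatives are at most $C\eta$. Thus $\nabla^2\psi_1$ is $(1+C\eta)$-Lipschitz.

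\emph{Step 4: the polygons.} On $y\geq0$ the change of variables from $(u,y)$ to $(u,s)$ is affine. We may therefore describe the polygons, and check their flatness, in the variables $(u,s)$. We use \eqref{eq:cone} and \eqref{eq:regions} throughout.
\begin{enumerate}
\item Go from $(0,1)$ to $(1,1)$. The Hessian vanishes at $(0,1)$, and $D_0=\phi(1)=1/6$.
\item Follow the ray $u=s$ to $(S-a,S-a)$ in edges $(a,a)$, and then take one edge $(2a,2a)$. Each edge starts where $\nabla^2\Psi=\nabla^2Q$ and $r=1$, so it lies in the kernel of the Hessian.
\item Go from $(S+a,S+a)$ to $(0,S+a)$ in $N$ equal edges, and then to $(-a,S-a)$ in one edge. By \eqref{eq:slices}, the Hessian vanishes at the start of each edge.
\item Go straight to $(0,1)$ in $N'$ equal edges, where $N\leq N'<N+p$. The Hessian vanishes along this segment, and $\Psi=s$ near its interior points.
\end{enumerate}
The vertices are distinct. As $N'$ varies, their number takes $p$ consecutive values, all larger than $N$. Apart from the first edge there are at most $3N+p$ edges, each of length at most $3a/\eta$ in the variables $(u,y)$. Hence
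\begin{equation*}
\sum_{k\geq1}\|e_k\|^3\leq27\,(3m^7+p)\,m^{-9}\eta^{-3}.
\end{equation*}
For given $\eta$, choose $m$ so large that this is at most $\varepsilon$ and $N\geq p$.

\emph{Step 5: normalization.} Let $B\geq1$ bound $\|\nabla\psi_1\|$. For large $\rho$, put
\begin{equation*}
\psi_2(z)=\smax_\rho\big(\psi_1(z),\,2B\|z\|-4B\rho\big).
\end{equation*}
This function is convex. Since $\psi_1(0)=0$, it equals $\psi_1$ on $\|z\|\leq\rho$, a ball that contains the polygons in its interior, and it equals $2B\|z\|-4B\rho$ on $\|z\|\geq5\rho$. By the chain rule, $D^3\psi_2=(1-\theta')D^3\psi_1+O(1/\rho)$, where $0\leq\theta'\leq1$. For large $\rho$ the Lipschitz constant of $\nabla^2\psi_2$ is thus less than $1+C\eta$. Take $\psi=\psi_2/(1+C\eta)$, with $\eta$ so small that $D_0=1/(6+6C\eta)\geq1/6-\varepsilon$.
\end{proof}

We can now prove the main result. A third variable serves to share the surplus of the long edge among all edges.

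\begin{theorem}\label{thm:main}
Let $n=1$ or $n\geq3$. Let $(\tau_k)$ be a periodic sequence of square-root rules whose constants satisfy $\max_kc_k>\bar c$. Then \eqref{eq:newton} with $t_k=\tau_k(M\lambda(x_k))$ has an attracting cycle for some $f\in\cS_n^0(M)$.
\end{theorem}

\begin{proof}
Let $p\geq2$ be a period. We verify the assumptions of Lemma \ref{lem:cycle}. Since a polygon can be relabelled cyclically, we may assume $c_0>\bar c$.

Let $n=1$. Take the even function with $\psi''(z)=L\max\{1-|z|,0\}$. Go from $z_0=-1$ to $z_1=1+\eta$, then to $z_p=1$ in $p-1$ equal edges, and continue by $z_{k+p}=-z_k$. This polygon is flat, $\psi$ is affine near $z_1$, and $\sigma_k=L|e_k|/2$. Condition \eqref{eq:cond} reads $2e_k^2<Lc_k$. Two edges have length $2+\eta$ and the others have length at most $\eta$. As $c_0=c_p>8$, the condition holds for $\eta>0$ small and $L<1$ close to $1$.

Let $n\geq3$. Take a polygon from Lemma \ref{lem:core} with $P$ divisible by $p$. Since $c_0>6$, for small $\varepsilon$ we have
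\begin{equation*}
P\gamma:=\sum_{k=0}^{P-1}\left(\sigma_k-\frac{\|e_k\|^3}{c_k}\right)\geq\frac16-\varepsilon-\frac1{c_0}-\frac\varepsilon{\min_kc_k}>0 .
\end{equation*}
Define $w_0=0$ and $w_{k+1}=w_k+\sigma_k-\|e_k\|^3/c_k-\gamma$, so that $w_P=0$. For $G>0$, the points $(z_k,w_k/G)$ form a flat polygon for $\hat\psi(z,\zeta)=\psi(z)+G\zeta$ on $\R^3$. For this polygon,
\begin{equation*}
\hat\sigma_k=\sigma_k-(w_{k+1}-w_k)=\frac{\|e_k\|^3}{c_k}+\gamma,\qquad\|\hat e_k\|\to\|e_k\|\quad\text{as }G\to\infty .
\end{equation*}
Hence \eqref{eq:cond} holds for large $G$. For $n>3$, let $\hat\psi$ be independent of the remaining variables.
\end{proof}

The failure is not caused by a lack of smoothness. The map $\Phi$ sends a small closed ball around $x_0$, on which $\nabla f\neq0$, into its interior. This property survives small $C^2$ perturbations of $f$. In particular it survives mollification, which preserves $\cS_n^0(M)$.

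\begin{corollary}\label{cor:iff}
Let $n\neq2$, let $(c_k)$ be positive and periodic, and let $\tau_k$ be either rule in \eqref{eq:rules} with $c=c_k$. Then \eqref{eq:newton} with $t_k=\tau_k(M\lambda(x_k))$ converges to $x^*$ for all $f\in\cS_n(M)$ and all $x_0$ if and only if $\max_kc_k\leq\bar c$.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{thm:main}. For the two rules, $t_k^2M\lambda(x_k)/c_k$ equals $(1-t_k)^2$ and $1-t_k$, respectively. If $c_k\leq\bar c$, then $q_k\leq1-t_k/2$. By Theorem \ref{thm:conv} the iterates are bounded, so $\inf_kt_k>0$, and the same theorem gives convergence.
\end{proof}

For example, in dimension $n\geq3$ the method of \cite{AICN} converges on all of $\cS_n(M)$ exactly when $L_{\rm est}\geq M/3$. To remove periodicity, we keep the surplus of each loop and let the polygon grow.

\begin{theorem}\label{thm:div}
Let $n\geq3$, and let $(c_k)$ be bounded above and away from zero. Suppose that there are $c>6$ and $p$ such that any $p$ consecutive terms include one that is at least $c$. Then there are $f\in\cS_n^0(M)$ and $x_0$ such that \eqref{eq:newton} with $\alpha_k=\sqrt{M\lambda(x_k)/c_k}$ satisfies $f(x_k)\to\infty$.
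\end{theorem}

\begin{proof}
It suffices to treat $n=3$, since we can add $\frac12\|\cdot\|^2$ in any further variables. Take $\psi$ and its $p$ polygons from Lemma \ref{lem:core}. Concatenate the polygons, beginning with a final part of one of them, into an infinite walk $(z_k)$ that uses the long edge from $(0,0)$ to $(1,0)$ only at times with $c_k\geq c$. This is possible because their numbers of edges are $p$ consecutive integers, each at least $p$. Define $e_k,\sigma_k,D_k$ along the walk, and put
\begin{equation*}
\kappa_k=(1+\varepsilon)\|e_k\|^3/c_k,\qquad w_0=0,\qquad w_{k+1}=w_k+\sigma_k-\kappa_k .
\end{equation*}
The sequence $w_k+\psi(z_k)$ has increments $D_k-\kappa_k$. Let $4\gamma=1/6-1/c$. For small $\varepsilon$, it gains at least $3\gamma$ on each long edge and loses at most $\gamma$ on each run of short edges. Hence $w_k\to\infty$, with bounded increments. A vertex can only be revisited after a long edge, so
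\begin{equation}\label{eq:sep}
j<k,\quad z_j=z_k\quad\Longrightarrow\quad w_k-w_j\geq\gamma .
\end{equation}

For $G\geq1$ and $x=(z,\zeta)\in\R^2\times\R$, define
\begin{equation*}
K(z,h)=h^{3/2}\psi(z/\sqrt h),\qquad h(x)=\sqrt{1+\|x\|^2/G^2},
\end{equation*}
and $F(x)=\frac12\|x\|^2+K(z,h(x))$. On $h\geq1$, the second and third partial derivatives of $K$ that involve $h$ are bounded. This follows by scaling where $z/\sqrt h$ is bounded, and from $K=B_1h\|z\|-B_2h^{3/2}$ elsewhere. In addition, $K_h(z,h(x))=O(Gh(x))$ and $\|D^jh\|=O(G^{-j}h^{1-j})$ for $j=1,2,3$. The chain rule gives, uniformly in $x$,
\begin{equation}\label{eq:hessF}
\nabla^2F(x)=I+\begin{pmatrix}\sqrt h\,\nabla^2\psi(z/\sqrt h)&0\\0&0\end{pmatrix}+O(1/G),\qquad\|D^3F\|\leq L+O(1/G).
\end{equation}

For large $\ell$, put $\ell_k=\ell+w_k/(2G^2)$ and $x_k=(\ell_kz_k,\zeta_k)$, where $\zeta_k>0$ is determined by $h(x_k)=\ell_k^2$. Let $\delta_k=x_{k+1}-x_k$ and $g_k=\nabla F(x_k)$. For fixed $G$ and $\ell\to\infty$, uniformly in $k$,
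\begin{align*}
\zeta_k&=G\ell_k^2+O(1),\qquad\qquad g_k=\ell_k^2\,\big(\nabla\psi(z_k),G\big)+O(\ell_k),\\
\delta_k&=\left(\ell_ke_k+\frac{w_{k+1}-w_k}{2G^2}\,z_{k+1},\ \ \ell_k\frac{w_{k+1}-w_k}G+O(1)\right).
\end{align*}
Thus $-g_k^T\delta_k=(\kappa_k+o(1))\ell_k^3$. By \eqref{eq:hessF} and flatness, both $\delta_k/\ell_k$ and $\nabla^2F(x_k)\delta_k/\ell_k$ equal $(e_k,0)+O(1/G)+o(1)$, where the constant in $O(1/G)$ does not depend on $G$. The numbers $c_k$ and $\kappa_k$ lie in a compact subset of $(0,\infty)$, so \eqref{eq:asym} holds uniformly, with $\ell_k$ in place of $\ell$. We obtain
\begin{equation*}
\|v_k\|=O(\ell_k),\qquad v_k^T\delta_k=\left(\big((1+\varepsilon)^{2/3}-1\big)\|e_k\|^2+O(1/G)+o(1)\right)\ell_k^2 .
\end{equation*}

The mutual distances of the $x_k$ tend to infinity with $\ell$, uniformly. Indeed, let $j\neq k$. If $|w_j-w_k|\geq\gamma$, then $|\zeta_j-\zeta_k|\geq\gamma(\ell_j+\ell_k)/(2G)-O(1)$. Otherwise $z_j\neq z_k$ by \eqref{eq:sep}, and $\|x_j-x_k\|\geq\ell_k\|z_j-z_k\|-O(1)$, where the vertices range over a finite set.

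Now choose first $G$ and then $\ell$ large. Since $L<1$, the bounds \eqref{eq:hessF} and Lemma \ref{lem:plant}, applied with a small tolerance, give $f\in\cS_3^0(1)$ with the orbit $(x_k)$. As $\|x_k\|\to\infty$ and $f$ is strongly convex, $f(x_k)\to\infty$.
\end{proof}

Let us compare these results with \cite{TP}. With the damping $\alpha_k=M\lambda(x_k)$ used there, a step has local length less than $1/M$. By Corollary \ref{cor:iff}, for large $\lambda$ this length can be raised to about $\sqrt{6\lambda/M}$, and for $n\geq3$ the constant $6$ cannot be increased.

Theorem \ref{thm:conv} also applies to the two-phase method of \cite{TP}, which takes $\alpha_k=0$ if $M\lambda(x_k)\leq\Lambda$ and $\alpha_k=M\lambda(x_k)$ otherwise. The damped steps have $q_k\leq2/3$, and the full steps have $q_k\leq1/2+\Lambda/\bar c$. Hence the value $\Lambda=1.31$ can be replaced by any $\Lambda<3$, and by any $\Lambda<4$ if $n=1$, without losing global convergence.

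For $n=1$ the bound $q_k<1$ is sharp at every value of the decrement. Take $M=1$, suppose that $t\in(0,1]$ satisfies $t/2+t^2\lambda/8\geq1$, and put $r=t\lambda$. Choose $\vartheta\in(0,1]$ with $r/2+\vartheta r^2/8=\lambda$. The even function with
\begin{equation*}
f''(x)=1+\vartheta\max\{r/2-|x|,0\}
\end{equation*}
lies in $\cS_1^0(1)$ and has decrement $\lambda$ at $\pm r/2$, and the step of size $t$ exchanges these two points. Adding a quadratic in further variables shows that $\Lambda=4$ fails in every dimension. Two-cycles of this type are classical, and we recall the constant $4$ from Mysovskikh's treatment of scalar equations \cite{Mys}, so we claim no novelty for this last example.

\section{Conclusions}

For periodic damping $\alpha_k=\sqrt{M\lambda(x_k)/c_k}$, Newton's method converges globally on the strongly self-concordant class exactly when $\max_kc_k\leq8$ in one variable, and exactly when $\max_kc_k\leq6$ in three or more. In the second case, the one-step descent inequality gives the true limit, even for strongly convex functions with Lipschitz Hessian. We have not determined the threshold for $n=2$, nor the best switching value of the two-phase method for $n\geq2$, which lies in $[3,4]$. Our examples also leave open what happens when long steps are chosen adaptively, at random, or at ever longer intervals.

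\end{document}
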